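\documentclass[onecolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}

\begin{document}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\ii{{\rm i}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\dist{{\rm dist}}
\def\done{\hfill$\square$}

\title{Localization of all unstable modes for weakly unstable
random matrices with sum-rule correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Rigid harmonic networks are considered whose independent random force
constants lie in a compact positive interval, apart from a sufficiently
small smooth component of either sign. Weak Gaussian disorder on the
f.c.c.\ lattice is an example. It is proved that, in every dimension, all
modes of negative energy $\eps$ are exponentially localized, at a disorder
strength that does not depend on $\eps$. The decay length of the Green
function is of order $|\eps|^{-1/2}$ as $\eps\to0^-$. For weak Gaussian
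disorder the density of states stays bounded away from zero in this limit,
so that localization extends right up to a mid-band critical energy fixed
by the sum rule.
\end{abstract}

\maketitle

The curvature of the potential energy of a liquid or a hot glass is
described by a random dynamical matrix whose rows sum to zero and which has
negative eigenvalues. Bembenek and Laird \cite{BL} proposed that these
unstable modes all become localized at low temperature. Simulations find
such a transition at stationary points of the energy landscape \cite{CNB},
but not in instantaneous configurations of a supercooled liquid \cite{CKS}.

Taraskin and Elliott \cite{TE} modelled these matrices by lattices with
force constants of both signs. Within the coherent potential approximation
(CPA), negative energies and a mid-band singularity at zero energy appear
above a critical disorder $\Delta_*$. They observed that the CPA misses the
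localized tails, and is accurate near zero only when the localization
threshold lies well below it. The actual lattice has negative eigenvalues
as soon as it has negative force constants. The natural counterpart of the
regime $\Delta<\Delta_*$ is therefore a phase in which unstable modes exist
but are all localized. Numerical phase diagrams show such a regime
\cite{PSR,MRS}, but cannot distinguish a threshold at zero from one at a
very small negative energy. Does the phase exist?

There is a real reason for doubt. A negative spring is a resonant elastic
dipole. In dimension $D\ge2$, two dipoles interact as $r^{-D}$ up to the
distance $|\eps|^{-1/2}$. This is the marginal interaction for which
Levitov \cite{Lev} found that the number of resonances diverges
logarithmically. The multiscale and fractional-moment methods
\cite{FS,AM,Aiz} need summable interactions, and at fixed disorder they
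leave an interval below zero untreated. For bounded densities, the recent
results on power-law hopping in Ref.~\cite{JS} also require decay faster
than $r^{-D}$. In this Letter, we prove that the phase exists for weak,
smooth instability. The proof shows that the dipolar coupling stays small
on all length scales.

Consider a set of atoms $i\in{\mathbb R}^D$, with between $1$ and $K$ atoms
in each cube $x+[0,1)^D$, $x\in{\mathbb Z}^D$. Distances are measured in
the maximum norm. The displacements $u_i$ have $n$ components. Some pairs
$e=\{i,j\}$ with $|i-j|\le K$ are joined by a bond, which carries a unit
vector $\hat{\bf n}_e\in{\mathbb R}^n$. The dynamical matrix is
\begin{equation}
H=\sum_e a_e|b_e\rangle\langle b_e| ,\qquad
\langle b_e,u\rangle=\hat{\bf n}_e\cdot(u_i-u_j) .
\label{H}
\end{equation}
Let $L$ be the same operator with all $a_e=1$. We assume that the network
is rigid:
\begin{equation}
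\langle u,Lu\rangle\ge K^{-1}\sum_{|i-j|\le2}|u_i-u_j|^2
\qquad (u\in\ell^2).
\label{rigid}
\end{equation}
For suitable $K$, this holds for scalar vibrations on ${\mathbb Z}^D$, and
on any amorphous set as above in which all pairs within distance $2$ are
bonded. It also holds for the central-force f.c.c.\ lattice of
Ref.~\cite{TE}. To see this, take a plane wave
${\bf p}\,e^{\ii{\bf k}\cdot i}$ and a nearest-neighbour tetrahedron. Since
a graph or its complement is connected, there is an edge on which both
$|e^{\ii{\bf k}\cdot i}-e^{\ii{\bf k}\cdot j}|$ and $|{\bf p}\cdot(i-j)|$
are at least a quarter of their maxima over the tetrahedron. This gives
Eq.~(\ref{rigid}) in Fourier space.

The force constants $a_e$ are independent, with
$\sup_e\E|a_e|^{D+1}<\infty$. Their distributions have the form
\begin{equation}
\rho_e^+(\dd a)+\varphi_e(a)^2\dd a ,\qquad
\sum_{k=0}^2\int(1+a^2)^{k+1/2}\,|\varphi_e^{(k)}(a)|^2\,\dd a\le\delta^2 .
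\label{law}
\end{equation}
Here $\rho^+_e$ is any nonnegative measure on $[1/K,K]$ and $\varphi_e$ is
real. The stable part of the disorder need not be weak or smooth.

One example is a stable network in which a small fraction of the springs is
redrawn from a density $\varphi^2$, with $\varphi\in C_c^\infty({\mathbb R})$.
Another is Gaussian disorder of small variance, with arbitrary means in
$[2/K,K/2]$. In that case $\varphi_e$ is the square root of the Gaussian
density times a smooth cutoff that vanishes near $[2/K,K/2]$ and equals $1$
outside $[1/K,K]$, and $\delta\to0$ with the variance.

\medskip
\noindent{\bf Theorem.} {\it There are constants $\delta_0,c,C>0$,
depending only on $D$, $n$ and $K$, such that the following statements hold
under the above assumptions when $\delta\le\delta_0$. Put
$\xi=\max(1,|\eps|^{-1/2})$.

(i) Almost surely, $H$ is essentially self-adjoint on finitely supported
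vectors, and its spectrum in $(-\infty,0)$ is pure point and simple. Every
eigenvector with eigenvalue $\eps<0$ obeys $|u_i|\le C_ue^{-c|i|/\xi}$.

(ii) Let $\eps<0$. Let $f,f'$ be real unit vectors supported in two cubes
of side at most $\xi$, a distance $R\xi$ apart. Then
\begin{equation}
\P\left(|\langle f,(H-\eps)^{-1}f'\rangle|>\xi^2e^{-cR}\right)
\le Ce^{-c\sqrt R} .
\end{equation}

(iii) The length $\xi$ is optimal. For each $\eps\in(-c,0)$ there are such
vectors with $R\ge c$ and
$\P(|\langle f,(H-\eps)^{-1}f'\rangle|\ge c\xi^2)\ge c$.

(iv) For real $f\in\ell^2$, the averaged spectral density
$A_f(\eps)=\E\langle f,\delta(\eps-H)f\rangle$ is a function on
$(-\infty,0)$, and $A_f(\eps)\le C\langle f,(L+|\eps|)^{-1}f\rangle$ almost
everywhere. If $\varphi_e$ has no zero in $(-\infty,1/K]$, then $A_{b_e}$
has a positive lower bound almost everywhere on $(-1,0)$.}
\medskip

Part (iv) shows that zero is not a sparse Lifshitz edge. On a lattice with
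identically distributed weak Gaussian disorder, the density of states
$g(\eps)$ stays bounded away from zero as $\eps\to0^-$. The upper bound in
(iv) is a one-sided form of the $\eps_{{\bf k}\beta}^{-1}$ law that was
obtained from the CPA in Ref.~\cite{TE}.

The proof has two main parts. First we show that the negative springs have
a small effect on any fixed matrix element of the Green function, whatever
its length scale. Then we use this estimate in an induction over scales.

We generate the force constants as follows. Put
$p_e=\int\varphi_e^2\le\delta^2$ and draw a background value $\bar a_e$
from $\rho_e^+/(1-p_e)$. Independently, with probability $p_e$, declare $e$
a {\it defect} and draw $a_e$ from $\varphi_e^2/p_e$. Otherwise set
$a_e=\bar a_e$. We condition on the background throughout, and all bounds
are uniform in it. For a finite set $Z$ of bonds, $H^Z$ has the force
constants $a_e$ on $Z$ and $\bar a_e$ elsewhere. Thus
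$L/K\le H^\emptyset\le KL$. The constants $c,C$ depend only on $D,n,K$ and
may change from line to line.

\medskip
\noindent{\bf Lemma 1.} {\it Let $U$ be a bounded, real symmetric,
nonrandom operator with $U\ge m^2>0$, and let $G^Z=(H^Z+U)^{-1}$. Let
$f,f'$ be real, with $\langle f,G^\emptyset f\rangle\le1$ and
$\langle f',G^\emptyset f'\rangle\le1$. For $\delta\le c$,}
\begin{equation}
\E\,|\langle f,(G^Z-G^\emptyset)f'\rangle|^{1/2}\le C\delta^{1/6} .
\label{L1}
\end{equation}

The point is that $C$ does not depend on $Z$, $U$ or $m$. For Cauchy
disorder such a bound follows from Lloyd's exact averaging \cite{Lloyd}. We
use instead Mourre's differential inequality \cite{Mourre}, in the variant
where a multiple of the operator is added to the commutator \cite{Richard}.
The conjugate operator acts on the disorder variables. Commutator methods
on the probability space appear in Ref.~\cite{DS}, and translations that
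fix a vacuum vector appear in Ref.~\cite{JP}.

{\it Proof.} The inverse exists almost surely. Indeed, given the set of
defects, invertibility is the nonvanishing of a polynomial in their force
constants, and this polynomial is nonzero at $a_e=\bar a_e$.

We first represent $a_e$ by an operator on
${\mathfrak h}={\mathbb C}\oplus L^2({\mathbb R},\dd t)$. Put
\[
o=1\oplus0,\qquad w=1\oplus\cosh2t,\qquad
\alpha_e(\tau)=\bar a_e\oplus\sinh2(t+\tau),\qquad
\psi_e(t)=\varphi_e(\sinh2t)\sqrt{2\cosh2t},
\]
where $o$ is a vector and $w,\alpha_e$ are multiplication operators. By
Eq.~(\ref{law}), $\int|\psi_e^{(k)}|^2\cosh2t\,\dd t\le C\delta^2$ for
$k\le2$. With $s_e=\sqrt{1-p_e}$, the operator
\[
O_e=\begin{pmatrix}s_e&-\langle\psi_e|\\
|\psi_e\rangle&\;1-|\psi_e\rangle\langle\psi_e|/(1+s_e)\end{pmatrix}
\]
is unitary and maps $o$ to $s_e\oplus\psi_e$. The spectral measure of
$O_e^*\alpha_e(0)O_e$ in the state $o$ is therefore the distribution of
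$a_e$.

Let $W_\tau$ act as $\phi(t)\mapsto\phi(t+\tau)$ on $L^2$ and fix $o$.
Define
\[
\hat a_e(\tau)=W_\tau O_e^*\alpha_e(0)O_eW_\tau^*
=O_e(\tau)^*\alpha_e(\tau)O_e(\tau),
\]
where $O_e(\tau)$ is built from $\psi_e(\cdot+\tau)$. As an operator on the
form domain of $w$, $O_e(\tau)$ is twice continuously differentiable in
norm. At $\tau=0$ the norms of $O_e-1$, $O_e'$ and $O_e''$ are at most
$C\delta$. Hence, as forms,
\begin{equation}
\pm\big(\hat a_e^{(k)}(0)-\alpha_e^{(k)}(0)\big)\le C\delta\,w
\qquad(k=0,1,2).
\label{near}
\end{equation}

On ${\mathfrak h}^{\otimes Z}\otimes\ell^2$ define the forms
\[
B(\tau)=\sum_e\hat a_e(\tau)\otimes|b_e\rangle\langle b_e|+U,\qquad
S=\sum_e w_e\otimes|b_e\rangle\langle b_e|+U .
\]
For $e\in Z$, $\hat a_e$ and $w_e=w$ act on the factor labelled by $e$. For
$e\notin Z$, we set $\hat a_e=\bar a_e$ and $w_e=1$. Write $B,B',B''$ for
the value and derivatives at $\tau=0$, and $\|u\|_S^2=\langle u,Su\rangle$.
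At $\tau=0$ we have $\alpha_e+\alpha_e'\ge w/K$ and $\pm\alpha_e''\le4w$.
For small $\delta$, Eq.~(\ref{near}) thus gives
\begin{equation}
B+B'\ge S/(2K),\qquad \pm B''\le CS .
\label{mourre}
\end{equation}

Let $\Gamma=\gamma|f\rangle\langle f|+\eta$, with $\gamma\ge0$ and
$\eta>0$. For $0<\theta\le1$ set
\[
T_\theta=(1+\ii\theta)(B+\ii\Gamma)+\ii\theta B' .
\]
Its imaginary part is at least $\theta S/(2K)$. By the Lax--Milgram lemma
it is an isomorphism from the form domain of $S$ to its dual. Put
\[
{\bf f}=o^{\otimes Z}\otimes f,\qquad u=T_\theta^{-1}{\bf f},\qquad
v=(T_\theta^*)^{-1}{\bf f},\qquad
\Phi(\theta)=(1+\ii\theta)\langle{\bf f},u\rangle .
\]
Taking imaginary parts, we find
\begin{equation}
\theta\left(\|u\|_S^2+\|v\|_S^2\right)\le4K|\Phi(\theta)| .
\label{quad}
\end{equation}
Since $S\ge(H^\emptyset+U)/K$, we also have
$|\langle{\bf f},u\rangle|\le\sqrt K\|u\|_S$. Hence $|\Phi(1)|\le C$.

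The group $W_\tau^{\otimes Z}$ preserves the form domain of $S$ and fixes
${\bf f}$. Conjugating $T_\theta$ by it therefore leaves $\Phi$ unchanged.
Differentiation in $\tau$ gives
\[
\langle v,[(1+\ii\theta)B'+\ii\theta B'']u\rangle=0 .
\]
On the other hand,
$\Phi=\langle{\bf f},(B+\ii\Gamma+\frac{\ii\theta}{1+\ii\theta}B')^{-1}
{\bf f}\rangle$, so that $\dd\Phi/\dd\theta=-\ii\langle v,B'u\rangle$. By
Eqs.~(\ref{mourre}) and (\ref{quad}),
\[
|\dd\Phi/\dd\theta|\le\theta\,|\langle v,B''u\rangle|\le C|\Phi| .
\]
Gronwall's inequality now yields
\begin{equation}
|\Phi(\theta)|\le C,\qquad|\Phi(\theta)-\Phi(0^+)|\le C\theta,\qquad
\|u\|_S\le C\theta^{-1/2}.
\label{gron}
\end{equation}

To identify $\Phi(0^+)$, undo the rotations $O_e$, which also preserve the
form domain. Then $B$ becomes the direct integral of $H^Z+U$ over
configurations. The vector $v_0=(B-\ii\Gamma)^{-1}{\bf f}$ becomes
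$\bigotimes_e(s_e\oplus\psi_e)$ times an $\ell^2$-valued function bounded
by $\|f\|/\eta$. Thus $\|v_0\|_S<\infty$, and
$\langle v_0,{\bf f}\rangle-\langle{\bf f},u\rangle
=\langle v_0,(T_\theta-T_0)u\rangle$ tends to zero as $\theta\to0$.
Therefore
\begin{equation}
\Phi(0^+)=\E\langle f,(H^Z+U+\ii\Gamma)^{-1}f\rangle .
\label{ident}
\end{equation}

Next we compare with the background. Let
$v_\emptyset=o^{\otimes Z}\otimes(H^\emptyset+U-\ii\Gamma)^{-1}f$ and
$\Phi_\emptyset=\langle v_\emptyset,{\bf f}\rangle$. Testing the equation
for $v_\emptyset$ against $v_\emptyset$ and taking the real part gives
$\|v_\emptyset\|_S\le C$. We have
\[
\Phi_\emptyset-\Phi(\theta)=\langle v_\emptyset,
[(1+\ii\theta)(B-H^\emptyset-U)+\ii\theta B']u\rangle .
\]
Both $\alpha_e-\bar a_e$ and $\alpha_e'$ annihilate $o$. By
Eq.~(\ref{near}) and the Cauchy--Schwarz inequality in $e$, the right side
is at most $C\delta\|v_\emptyset\|_S\|u\|_S$ in modulus. Choosing
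$\theta=\delta^{2/3}$ in Eq.~(\ref{gron}), we obtain
$|\Phi(0^+)-\Phi_\emptyset|\le C\delta^{2/3}$.

Finally let $\eta\to0$ with $\gamma>0$. Put $X=\langle f,G^Zf\rangle$ and
$X_0=\langle f,G^\emptyset f\rangle\in[0,1]$. The matrix element in
Eq.~(\ref{ident}) is bounded by $1/\gamma$ and tends to
$X/(1+\ii\gamma X)$. The function
$\sigma(X)=1-2\ii\gamma X/(1+\ii\gamma X)$ has modulus one for real $X$, so
\[
\E|\sigma(X)-\sigma(X_0)|^2\le2|\E\sigma(X)-\sigma(X_0)|
\le C\gamma\delta^{2/3}.
\]
Take $\gamma=\min(1,1/t)$. Then $|X-X_0|>t$ implies
$|\sigma(X)-\sigma(X_0)|\ge c\min(1,t)$. Hence
\[
\P(|X-X_0|>t)\le C\delta^{2/3}\max(t^{-1},t^{-2}).
\]
Integrating this over $t\ge\delta^{1/3}$, and using the bound $1$ for
smaller $t$, proves Eq.~(\ref{L1}) for $f=f'$. Polarization gives the
general case. \done
\medskip

To separate the length scales we pin block averages, as in Ba{\l}aban's
renormalization scheme \cite{Bal}. For an integer $\ell\ge1$, the
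$\ell$-block with label $x\in{\mathbb Z}^D$ consists of the atoms in
$\ell(x+[0,1)^D)$. Let $P_\ell$ be the orthogonal projection onto
displacements that are constant on each block.

\medskip
\noindent{\bf Lemma 2.} {\it Let $U=m^2+\ell^{-2}P_\ell$, or let
$U=m^2\ge\ell^{-2}$. There are $C_0,\kappa>0$, depending only on $D,n,K$,
such that
$|\langle f,G^\emptyset f'\rangle|\le C_0\ell^2e^{-\kappa|x-y|}$ for unit
vectors $f,f'$ supported in the $\ell$-blocks $x,y$.}
\medskip

{\it Proof.} Choose one atom in each unit cube. The Poincar\'e inequality
for a lattice cube and Eq.~(\ref{rigid}) give $1-P_\ell\le C\ell^2L$. Hence
$H^\emptyset+U\ge c\ell^{-2}$. Following Combes and Thomas \cite{CT},
conjugate this operator by $e^\phi$, where $\phi$ is bounded and has
Lipschitz constant $\kappa/\ell$. In the Hermitian part, the $(i,j)$ entry
is multiplied by $\cosh(\phi_i-\phi_j)$. By Schur's test this changes the
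operator by at most $C\kappa^2\ell^{-2}$ in norm. For small $\kappa$ the
conjugated inverse therefore has norm at most $C\ell^2$. Now take $\phi$ to
be $\kappa/\ell$ times the distance from block $x$, truncated beyond block
$y$. \done
\medskip

Fix $\eps=-m^2<0$, and set
\[
\mu=\kappa/20,\qquad\nu=\mu/10,\qquad M=10^9,\qquad\ell_k=M^k .
\]
Let $J$ be the least $k\ge0$ with $\ell_k\ge\xi$, so that
$\xi\le\ell_J\le M\xi$. Define
\[
U_k=m^2+\ell_k^{-2}P_{\ell_k}\quad(k<J),\qquad U_J=m^2,\qquad
h_k^Z=\ell_k^{-2}(H^Z+U_k)^{-1}.
\]
At level $k$, the symbol $T(x,y)$ denotes any element
$\langle f,Tf'\rangle$ between nonrandom real unit vectors supported in the
$\ell_k$-blocks $x$ and $y$. All bounds are uniform in these vectors.
Assign each bond to one of its atoms, and hence to a block. For a set $Y$
of bonds, $\dist(x,Y)$ is the distance from $x$ to the labels of their
blocks.

For a random variable $X$ and $q\ge1$, put $[X]_q=(\E|X|^{1/q})^q$. This
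quantity is nonincreasing and log-convex in $q$, and
\[
[XY]_{q+q'}\le[X]_q[Y]_{q'},\qquad
\Big[\sum_rX_r\Big]_q^{1/q}\le\sum_r[X_r]_q^{1/q}.
\]
For independent variables, $[XY]_q=[X]_q[Y]_q$. At every level, Lemmas 1
and 2 give
\begin{equation}
|h_k^\emptyset(x,y)|\le C_0e^{-\kappa|x-y|},\qquad
[(h_k^Z-h_k^\emptyset)(x,y)]_2\le C\delta^{1/3},\qquad
[h_k^Z(x,y)]_2\le C .
\label{apriori}
\end{equation}
Choose $C_1\ge1$ such that $4C_0e^{-\kappa R}\le C_1e^{-\mu R-R^{3/4}}$ for
all $R\ge0$.

\medskip
\noindent{\bf Lemma 3.} {\it There is $\delta_0>0$, independent of $m$, such
that for $\delta\le\delta_0$, $0\le k\le J$ and all finite $Z,Z'$,}
\begin{align}
[h_k^Z(x,y)]_{2+\sqrt R}&\le C_1e^{-\mu R-R^{3/4}},
&& R=|x-y|,\label{decay}\\
\P\big(|(h_k^Z-h_k^{Z'})(x,y)|>e^{-\nu R}\big)&\le e^{-\nu\sqrt R},
&& 0\le R\le\dist(x,Z\triangle Z').\label{local}
\end{align}

By Markov's inequality, Eq.~(\ref{decay}) implies
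\begin{equation}
\P\big(|h_k^Z(x,y)|>e^{-\nu R}\big)\le C_1e^{-\nu\sqrt R},
\qquad 1\le R\le|x-y| .
\label{tail}
\end{equation}

{\it Proof.} For any fixed $R_1$, both assertions hold for $R\le R_1$ by
Eq.~(\ref{apriori}), once $\delta_0$ is small. We treat $R>R_1$ by
induction on $k$. No constant $C$ below depends on $R_1$, $k$ or $m$. We
may therefore choose $R_1$ large first and $\delta_0$ afterwards.

Write $h^Z=h_k^Z$. For $k\ge1$ put
\[
F^Z=M^{-2}h_{k-1}^Z,\qquad V=\ell_k^2(U_k-U_{k-1}),\qquad\iota=1,
\]
so that $(h^Z)^{-1}=(F^Z)^{-1}+V$. For $k=0$ put $F^Z=-H^Z$, $V=1$ and
$\iota=0$. In both cases the resolvent identity gives
\begin{equation}
h^Z-h^{Z'}=(\iota-h^{Z'}V)(F^Z-F^{Z'})(\iota-Vh^Z)
=(\iota-h^{Z}V)(F^Z-F^{Z'})(\iota-Vh^{Z'}).
\label{res}
\end{equation}
The operator $V$ is nonrandom and block diagonal. Its norm, and its rank in
each block, are bounded independently of $k$. In each block we choose a
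real orthonormal basis for the span of the range of $V$ and of those end
vectors $f,f'$ that lie in the block. All products below are expanded in
these bases. Each intermediate block thus contributes a bounded number of
terms.

For the given $R$, define the increasing, concave and subadditive function
$\lambda(t)=\min(t,\sqrt{Rt})$. Write
\[
X\prec_q\alpha\qquad\mbox{if}\qquad
[X]_q\le\exp(-\alpha+C\sqrt R\ln R).
\]
We only use $q\le2\sqrt R$. A sum of $CR^D$ terms that are each
$\prec_q\alpha$ is then $\prec_q\alpha$. The same holds for a sum over $z$
of terms $\prec_q\alpha+\frac\mu2\lambda(|z-z_0|)$, because
$\sum_z\exp(-\mu\lambda(|z|)/4\sqrt R)\le CR^D$.

{\it Step 1: the input from the finer level.} Let $q_0=\sqrt R/20\ge4$. We
claim that
\begin{equation}
(F^Z-F^{Z'})(z,z')\prec_{q_0}
\kappa\lambda(|z-z'|)+\kappa\lambda\big(\dist(z,Z\triangle Z')\big).
\label{input}
\end{equation}
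By symmetry, the same then holds with $z'$ in place of $z$ in the last
term.

For $k=0$ the element has bounded absolute mean and vanishes unless both
distances are at most $K+1$, which proves the claim. Let $k\ge1$, and let
$t$ be the larger of the two distances. If $t\le1$, use
Eq.~(\ref{apriori}). If $t\ge2$, split the two vectors over blocks of level
$k-1$. At that level the corresponding distance is at least $t_1=Mt/2$. By
Eq.~(\ref{local}) or Eq.~(\ref{tail}) at level $k-1$, the element is a sum
of boundedly many variables $X$ with
\[
[X]_2\le C,\qquad \P(|X|>e^{-\nu t_1})\le C_1e^{-\nu\sqrt{t_1}}.
\]
The Cauchy--Schwarz inequality gives
$\E|X|^{1/q_0}\le e^{-\nu t_1/q_0}+Ce^{-\nu\sqrt{t_1}/2}$. Thus
$X\prec_{q_0}\nu\min(t_1,\sqrt{Rt_1}/40)$. By the choice of $M$, this
exponent is at least $2\kappa\lambda(t)$. This proves Eq.~(\ref{input}).

{\it Step 2: decay.} We prove Eq.~(\ref{decay}) by a second induction, on
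the integer $R=|x-y|$, for all $Z$ at once. As in the finite-volume
criteria of Ref.~\cite{ASFH}, we extract independent factors at the two
ends. Let $Z_x$ and $Z_y$ consist of the bonds of $Z$ at distance less than
$R/2$ from $x$ and from $y$, respectively. These sets are disjoint. Write
$h,h_x,h_y$ for $h^Z,h^{Z_x},h^{Z_y}$, and likewise for $F$.

First consider $h_x(x,z)$ with $t=|x-z|>2R/3$. By Eq.~(\ref{res}),
\[
h_x=h^\emptyset+(\iota-h_xV)(F_x-F^\emptyset)(\iota-Vh^\emptyset).
\]
By Eqs.~(\ref{apriori}) and (\ref{input}), the term with intermediate
blocks $z_1,z_2$ is $\prec_{2+q_0}\kappa\Sigma$, where
\[
\Sigma=\lambda\big((|x-z_1|-R/2)_+\big)+\lambda(|z_1-z_2|)
+\lambda(|z_2-z|)\ge\lambda(t-R/2)\ge\lambda(t)/4 .
\]
Since $\kappa\Sigma\ge4\mu\lambda(t)+4\mu\Sigma$, we can sum over $z_1$ and
$z_2$. The result is $h_x(x,z)\prec_{2+q_0}4\mu\lambda(t)$.

For $t\le2R/3$ we use the induction hypothesis. Put
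$\mu'=\mu+(2R/3)^{-1/4}$ and $q_1=0.9\sqrt R$. For large $R$ we have
$\mu'\le2\mu$ and $q_1\ge2+\sqrt{2R/3}$. The two ranges of $t$ together
give
\begin{equation}
h_x(x,z)\prec_{q_1}\beta(t),\qquad
\beta(t)=\begin{cases}\mu't,&t\le2R/3,\\
\mu'R+\mu\lambda(t),&t>2R/3.\end{cases}
\label{ends}
\end{equation}
The same bound holds for $(\iota-h_xV)(x,z)$. It also holds for
$(\iota-Vh_y)(z',y)$, with $t'=|z'-y|$ in place of $t$.

Two applications of Eq.~(\ref{res}) give
\begin{equation}
h=h_x+(\iota-h_xV)\,Q\,(\iota-Vh_y),\qquad
Q=(F-F_x)-(F-F_x)(\iota V-VhV)(F-F_y).
\label{two}
\end{equation}
We estimate $Q(z,z')$ by Eqs.~(\ref{apriori}) and (\ref{input}). In its
first term we use $|z-z'|\ge R-t-t'$. In its second term we sum over the
two inner blocks, and retain the exponents coming from
$\dist(z,Z\setminus Z_x)\ge R/2-t$ and $\dist(z',Z\setminus Z_y)\ge R/2-t'$.
This yields
\[
Q(z,z')\prec_{2+2q_0}\kappa(R-t-t')_+ .
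\]

The two outer factors in Eq.~(\ref{two}) are independent, so the index
$q_1$ is counted only once. Since $q_1+2+2q_0=2+\sqrt R$, the term with
blocks $z,z'$ is
\[
\prec_{2+\sqrt R}\ \beta(t)+\beta(t')+\kappa(R-t-t')_+ .
\]
This exponent is at least $\mu'R$, plus $\mu\lambda(t)$ if $t>2R/3$, plus
$\mu\lambda(t')$ if $t'>2R/3$. We sum over $z,z'$ and add $h_x(x,y)$, which
is covered by Eq.~(\ref{ends}). We obtain
\[
[h(x,y)]_{2+\sqrt R}\le
\exp\big(-\mu R-(3/2)^{1/4}R^{3/4}+C\sqrt R\ln R\big).
\]
For $R>R_1$ this implies Eq.~(\ref{decay}).

{\it Step 3: locality.} Let $R_1<R\le\dist(x,Z\triangle Z')$ and
$t=|x-z|$. Equation~(\ref{decay}) gives
$h^{Z'}(x,z)\prec_{2+\sqrt R}\mu\lambda(t)$. For $t\le R$ this follows from
monotonicity in $q$. For $t>R$ it follows by interpolating between the
indices $2+\sqrt t$ and $2$, with weight $\sqrt{R/t}$ on the former.

Expand the first form of Eq.~(\ref{res}), bounding its last factor by
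Eq.~(\ref{apriori}). The term with blocks $z,z'$ has index
$4+\sqrt R+q_0\le2\sqrt R$ and exponent
\[
\mu\lambda(t)+\kappa(R-t)_++\kappa\lambda(|z-z'|)
\ge\tfrac\mu2R+\tfrac\mu2\lambda(t)+\kappa\lambda(|z-z'|).
\]
Hence $(h^Z-h^{Z'})(x,y)\prec_{2\sqrt R}5\nu R$. By Markov's inequality,
the probability in Eq.~(\ref{local}) is at most
$\exp(-2\nu\sqrt R+C\ln R)$. For $R>R_1$ this completes the induction.
\done
\medskip

{\it Proof of the Theorem.} By the moment assumption and the
Borel--Cantelli lemma, $|a_e|$ almost surely grows at most linearly with
the distance from the origin. Suppose that $Hu=\pm\ii u$ with $u\in\ell^2$.
Testing against $u$ restricted to $|i|\le r$ and taking the imaginary part
gives
\[
\sum_{|i|\le r}|u_i|^2\le C'r\sum_{r-K\le|i|\le r+K}|u_i|^2 ,
\]
with a random constant $C'$. Division by $r$ and summation over $r\ge1$
force $u=0$. Thus $H$ is essentially self-adjoint, and $H^Z\to H$ in the
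strong resolvent sense as $Z$ increases to the set of all bonds.

Fix $\eps<0$, and let $Z_N$ consist of the bonds in the $\ell_J$-blocks
with $|x|\le N$. Let $f$ have finite support. By Eq.~(\ref{local}) and the
Borel--Cantelli lemma, $(H^{Z_N}-\eps)^{-1}f$ almost surely converges
pointwise to a solution $u$ of $(H-\eps)u=f$. By Fatou's lemma,
Eqs.~(\ref{L1}), (\ref{decay}) and (\ref{tail}) hold for the limit. A second
use of the Borel--Cantelli lemma gives
\begin{equation}
|u_i|\le C_ue^{-\nu|i|/\ell_J}.
\label{as}
\end{equation}
In particular, the range of $H-\eps$ is dense. So $\eps$ is almost surely
not an eigenvalue, and $u=(H-\eps)^{-1}f$. A cube of side at most $\xi$
meets at most $2^D$ blocks, and $\xi\le\ell_J\le M\xi$. Hence
Eq.~(\ref{tail}) gives (ii) for large $R$. For bounded $R$, (ii) holds by
the choice of $C$.

For (i) we use the following results of Simon and Wolff \cite{SW}. Let $H'$
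be self-adjoint and let $b$ be a vector. For almost every $t$, the spectral
measure of $H'+t|b\rangle\langle b|$ in the state $b$ gives no weight to a
prescribed Lebesgue null set. If $\|(H'-\eps)^{-1}b\|<\infty$ for almost
every $\eps$ in an interval, then this measure is also pure point in that
interval for almost every $t$.

Let $H'$ be $H$ with one force constant $a_e$ reset to $\bar a_e$. The
preceding argument applies to $H'$, on omitting $e$ from $Z_N$. Call
$\eps<0$ {\it good for $e$} if it is not an eigenvalue of $H'$, and
$(H'-\eps)^{-1}b_e$ exists and obeys Eq.~(\ref{as}). By Fubini's theorem,
almost surely almost every $\eps<0$ is good. Given that $e$ is a defect,
$t=a_e-\bar a_e$ has a density and is independent of $H'$. So, almost
surely and for every defect $e$, the negative part of the spectral measure
of $H$ in the state $b_e$ consists of atoms at good energies.

Suppose that $u$ lies in the spectral subspace of an interval $[-N,0)$ and
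is orthogonal to $b_e$ for every defect. Then $Hu=H^\emptyset u$, so
$\langle u,Hu\rangle\ge0$ and $u=0$. This excludes continuous spectrum below
zero. It also shows that every negative eigenvalue $\eps$ is good for some
defect $e$. Each eigenvector at $\eps$ satisfies
$(H'-\eps)u=-t\langle b_e,u\rangle b_e$, and is therefore a multiple of
$(H'-\eps)^{-1}b_e$. This proves (i).

Part (iii) comes from the sum rule. Take $U=m^2=\xi^{-2}$ and
$\ell=\lceil\zeta\xi\rceil$, where $\zeta$ is a small constant and
$\xi\ge1/\zeta$. Let $\chi_y$ be the indicator of the $\ell$-block $y$ times
a fixed unit vector of ${\mathbb R}^n$. Since $H^\emptyset$ annihilates
uniform displacements,
\begin{equation}
\sum_ym^2\langle\chi_0,G^\emptyset\chi_y\rangle=\|\chi_0\|^2 .
\label{sum}
\end{equation}
On a lattice line, $\sup|u|^2\le m\|u\|^2+m^{-1}\|\nabla u\|^2$. Apply this
to the atoms chosen in Lemma 2, and use Eq.~(\ref{rigid}). It follows that
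the projection onto any one block is at most $C\ell\xi(H^\emptyset+m^2)$.
Each term of Eq.~(\ref{sum}) is therefore at most $C\zeta\|\chi_0\|^2$ in
modulus.

Fix $\zeta$ so that the terms with $|y|\le1$ contribute at most a quarter
of the sum. By Lemma 2, with blocks of side $\lceil\xi\rceil$, the terms
with $|y|>C$ contribute at most another quarter. Hence one of the boundedly
many remaining blocks gives normalized vectors with
$\langle f,G^\emptyset f'\rangle\ge2c\xi^2$. Apply Lemma 1 to $mf$ and
$mf'$. For small $\delta_0$, it shows that
$\langle f,(H-\eps)^{-1}f'\rangle\ge c\xi^2$ with probability at least
$1/2$. The block may depend on the background. As there are only boundedly
many choices, (iii) follows.

For (iv), take $\gamma=0$ and $U=m^2$ in Eqs.~(\ref{gron}) and
(\ref{ident}), and pass to infinite $Z$. This gives
\[
|\E\langle f,(H-\eps+\ii\eta)^{-1}f\rangle|
\le C\langle f,(L+|\eps|)^{-1}f\rangle
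\]
for all $\eta>0$, which proves absolute continuity and the upper bound. For
the lower bound let $X=\langle b_e,(H'-\eps)^{-1}b_e\rangle$. Average the
rank-one formula over the defect value of $a_e$, and let $\eta\to0$. By
Fatou's lemma and the continuity of $\varphi_e$, for almost every $\eps<0$,
\[
A_{b_e}(\eps)\ge\E\big(\varphi_e(\bar a_e-1/X)^2\,;\,X\ne0\big).
\]
For $m\le1$ we have $\bar a_e|b_e\rangle\langle b_e|\le H^\emptyset+m^2\le C$,
so $c\le\langle b_e,G^\emptyset b_e\rangle\le1/\bar a_e$. By Lemma 1, for
small $\delta_0$ the number $\bar a_e-1/X$ lies in $[-C,1/K]$ with
probability at least $1/2$. On this interval $\varphi_e^2$ has a positive
minimum. \done
\medskip

No plane-wave basis or translation invariance has entered the proof, so the
result applies to topologically disordered networks as well as to crystals.
It does not cover the correlated force constants of a real liquid. Nor does
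it cover the sharp-edged box distribution of Ref.~\cite{TE} with
$\Delta>1$, whose negative part violates the smoothness condition in
Eq.~(\ref{law}). Parts (i) and (ii) do apply to that distribution with
$\Delta<1$ after weak Gaussian broadening, by conditioning on the box
variables. The constant $\delta_0$ is very small, and we do not locate the
disorder at which the phase ends. The lower bound on the decay length
concerns the Green function and not individual eigenvectors. We make no
claim about positive energies.

In conclusion, a rigid network with independent force constants and a weak,
smooth unstable component has no extended unstable modes, however close
their energy is to zero. The dipolar interaction between defects remains a
small perturbation at every scale (Lemma 1), and this suffices for
localization once the interaction is cut off at $|\eps|^{-1/2}$ (Lemma 3).
The sum rule then forces the decay length of the Green function to diverge
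exactly at zero energy, over a whole range of disorder strengths.

\end{document}
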